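# A Constant-Factor Formula for the Maximal Safe Set of Fixed-Wing Fleets With Speed and Climb Control in Open Airspace

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask from which states $k$ cooperating fixed-wing aircraft can remain separated forever. The aircraft are identical and kinematic, with bounded speed, turn rate and climb rate. Speed and climb rate must both be adjustable, and the airspace has no obstacles or altitude limits. We give an explicit function of the positions and headings that equals the best achievable separation up to a constant factor. The factor does not depend on $k$ or on the turn radius $r$. The formula identifies a single obstruction to safety, namely too many aircraft heading toward one vertical line. Applied at both ends, it also determines, up to a constant factor, the separation with which the fleet can be steered between two states, given time proportional to the sum of the distance, turn radius and separation. In contrast, every safety test that intersects pairwise constraints loses a factor of order $\min\{k,1+r/D_s\}^{1/6}$, where $D_s$ is the safety distance, and this order is exact. Our constants are very large, so the results describe scaling and are not numerical design rules.

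## I. Introduction

A collision avoidance system for unmanned aircraft must decide when to take control. A fixed-wing vehicle cannot stop and turns slowly, so a fleet may be committed to a loss of separation while its members are still far apart. The ideal decision rule is the *maximal safe set*, which consists of the states from which separation can be kept forever. For $k$ aircraft it is a subset of a $4k$-dimensional space.

Hamilton–Jacobi methods compute such sets for two aircraft [2], at a cost that is exponential in the dimension. Pairwise solutions are combined into a guarantee for three vehicles in [3]. This is extended in [4] to larger fleets that start in a few clusters, each with a common heading. The roundabout policy of [5] handles any number of vehicles by reserving a full turning circle for each. For well-separated disks that can stop and move in any direction, [6] reconfigures a swarm in time proportional to the largest distance to be traveled.

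Barrier functions [7] turn an invariant set into an online safety filter. Squires, Pierpaoli, Konda, Coogan and Egerstedt [1] build one from the closest approach under a prescribed evading maneuver (see also [8]). They prove that the pairwise constraints are compatible whenever all pairs use the same maneuver. The choice of maneuver is left to the designer, and the resulting set is not compared with the maximal one. For the turning maneuver, the spacing known to suffice for arbitrary headings is about four turn radii [9].

Using the maximal safe set of each pair does not settle the matter, because all pairs can be safe while the fleet is not. Such states are called leaky corners. Identifying them without solving the joint problem is described as open in [10].

The main contribution of this paper is an explicit function $\phi$ such that the best achievable separation $\sigma$ satisfies

$$c_0\,\phi(x)\le\sigma(x)\le C_0\,\phi(x)$$

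at every state $x$. This holds for the model of [1] under Assumption 1 below, with constants that depend only on ratios of the speed limits. To our knowledge, no earlier estimate of this maximal safe set has an error factor independent of both fleet size and turn radius.

There are three further contributions. First, we steer the fleet between any two states at which $\phi$ is large, reversing the headings when the final state is tested. Second, we find the exact order of the loss caused by composing pairwise constraints. Third, given exact sensing, shared random numbers and negligible computation time, we obtain a filter that exchanges no messages and takes control only when $\sigma$ is at most a constant times the safety distance.

The method replaces the shared evading maneuver of [1] by a shared probability distribution over maneuvers. We remove the randomness by adapting the packet-scheduling method of Leighton, Maggs and Rao [11], in the conditional-expectation form due to Rothvoß [12]. Rounding fractional routes before scheduling them appears in [13], and routing through random intermediate points is due to Valiant and Brebner [14].

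Section II fixes the model. Section III constructs $\phi$ and proves the upper bound. Section IV proves the lower bound, the steering theorem and the results on pairwise constraints. Section V gives the filter, and Section VI concludes. The probabilistic tools are in the Appendix.

## II. MODEL AND BARRIER FUNCTIONS BACKGROUND

There are $k\ge2$ aircraft. Aircraft $i$ has position $p_i\in\mathbb R^3$, heading $\theta_i$, and dynamics

$$\dot p_i=(v_i\cos\theta_i,\ v_i\sin\theta_i,\ \zeta_i),\qquad \dot\theta_i=\omega_i. \tag{1}$$

Its input $(v_i,\omega_i,\zeta_i)$ is a measurable function of time with values in

$$U=[v_{\min},v_{\max}]\times[-\omega_{\max},\omega_{\max}]\times[-\zeta_{\max},\zeta_{\max}].$$

The following assumption holds throughout.

**Assumption 1.** The limits satisfy $0<v_{\min}<v_{\max}$, $\omega_{\max}>0$ and $\zeta_{\max}>0$. All aircraft cooperate and may use all of $\mathbb R^3$.

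We choose the unit of time so that $v_{\min}=1$. The minimum turn radius is then $r=1/\omega_{\max}$, and the largest speed is $V=(v_{\max}^2+\zeta_{\max}^2)^{1/2}>1$. A *constant* is a positive number that depends only on $v_{\max}/v_{\min}$ and $\zeta_{\max}/v_{\min}$. The letter $C$ denotes constants that may change from line to line, and $e_z$ is the vertical unit vector.

The *spacing* of a state $x$ is $d(x)=\min_{i\ne i'}|p_i-p_{i'}|$. A *maneuver* is a solution of (1) for the whole fleet. Its *clearance* is the infimum of $d$ along it.

**Definition 1.** Let $\sigma(x)$ be the supremum of the clearances of maneuvers on $[0,\infty)$ that start at $x$. Define $\sigma_T(x)$ in the same way on $[0,T]$. For a safety distance $D_s>0$, the *maximal safe set* $\mathcal C^*$ consists of the states from which some maneuver on $[0,\infty)$ has clearance at least $D_s$.

The construction in [1] selects a locally Lipschitz feedback $\gamma$, with trajectory $\hat x$ starting at $x$. For the safety function $d-D_s$ it gives

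$$h(x)=\inf_{t\ge0}d(\hat x(t))-D_s.$$

The set $\{h\ge0\}$ is forward invariant under $\gamma$. Moreover $h\le\sigma-D_s$ for every $\gamma$, so $\sigma$ is the benchmark for all such constructions.

We use two symmetries. Let $\bar x$ be $x$ with every heading reversed. If $x(t)$ is a maneuver, then so is $\overline{x(T-t)}$. Also, call a state *aligned* if all headings agree. Giving all aircraft the same input preserves the distances in an aligned state, so $\sigma=d$ there.

## III. FUNNEL FUNCTION CONSTRUCTION

### A. Motivating Example

One might hope to approach $\mathcal C^*$ by choosing $\gamma$ well. A topological argument of the classical Ważewski type rules this out.

**Proposition 1.** *Suppose a locally Lipschitz feedback, defined on an open set containing $\mathcal C$, renders $\mathcal C\subset\{d>0\}$ forward invariant. Then $\mathcal C$ omits a state with spacing at least $r/2$.*

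*Proof.* For $z\in\mathbb R^2$, put aircraft 1 at the origin with heading $0$, and aircraft 2 at $(r/2,z)$ with heading $\pi$. Put aircraft $i\ge3$ at $(-ir,0,0)$ with heading $0$. These states have spacing at least $r/2$. Suppose they all lie in $\mathcal C$.

Ground tracks have curvature at most $1/r$. Until aircraft 1 or 2 has flown ground distance $r$, both therefore stay within one radian of their initial headings. Since $\cos1>1/2$, the gap between their first coordinates decreases at rate at least 1 and reaches zero within this period. The crossing time is thus continuous in $z$ and at most $r$.

Let $\Psi(z)$ be the last two coordinates of $p_2-p_1$ at the crossing. Then $|z-\Psi(z)|\le2Vr$. By Brouwer's theorem, $z\mapsto z-\Psi(z)$ has a fixed point in the disk of radius $2Vr$. For that $z$ the aircraft collide, a contradiction. ∎

We therefore estimate $\sigma$ directly, without committing to a continuous feedback.

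### B. Measuring Safety via Funnels

For $y\in\mathbb R^3$, let $\mu_i(y)$ be the horizontal distance from $y$ to the ray

$$\{p_i+s(\cos\theta_i,\sin\theta_i,0):s\ge0\}.$$

This is the distance by which straight flight misses the vertical line through $y$.

**Definition 2.** A *funnel* is a pair $(S,y)$, where $S$ is a set of at least two aircraft and $y\in\mathbb R^3$. Its *range* and *width* are

$$R=\max_{i\in S}|p_i-y|,\qquad w=\max_{i\in S}\mu_i(y)+\min\{R,R^2/r\}.$$

The *funnel function* is

$$\phi(x)=\min_{(S,y)}\ \max\left\{\frac{R}{|S|^{1/2}},\ \left(\frac{R^2w}{|S|}\right)^{1/3}\right\}. \tag{2}$$

For fixed $S$, the expression in (2) is continuous in $(x,y)$ and is at least $R/\sqrt k$. Hence the minimum is attained and $\phi$ is continuous. For $\ell>0$,

$$\phi(x)\ge\ell\iff |S|\le \frac{R^2\max\{\ell,w\}}{\ell^3}\ \text{ for every funnel}. \tag{3}$$

We always have $w\le2R$. Taking a closest pair and its midpoint gives

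$$d(x)\ge2\phi(x). \tag{4}$$

The aircraft in a funnel cannot avoid a vertical cylinder of radius about $w$. The right side of (3) is, up to a constant, the capacity of that cylinder in the time available.

**Theorem 1.** *Given the system (1), every state satisfies $\sigma_{3r}(x)\le C_0\phi(x)$, where $C_0=41V$.*

*Proof.* Suppose a maneuver on $[0,3r]$ has clearance $D>0$. Fix a funnel and put $w'=\max\{D,w\}$. Then $R\ge D/2$ and $w'\le2R$. We claim that

$$|S|\le1620\,V^2R^2w'/D^3. \tag{5}$$

The open balls of radius $D/2$ around the aircraft are disjoint at all times. If $R>r$, then $w\ge R$, and comparing volumes at time zero gives $|S|\le(4R/D)^3$. This implies (5).

Let $R\le r$ and $i\in S$. The point of ray $i$ horizontally nearest to $y$ lies at some distance $s\le R$ along the ray. The aircraft has flown ground distance $s$ at some time no later than $R$. By the curvature bound, it is then within horizontal distance $s^2/(2r)$ of that point, hence within horizontal distance $w$ of $y$.

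It stays within horizontal distance $2w'$ of $y$ for a further time $w'/V$. This period ends by time $3R$, and during it the altitude is within $4VR$ of that of $y$. The aircraft's ball therefore lies in the vertical cylinder centered at $y$ with radius $3w'$ and height $10VR$. Integrating the occupied volume of this cylinder over $[0,3R]$ gives

$$|S|\cdot\frac{w'}{V}\cdot\frac{\pi D^3}{6}\le3R\cdot90\pi V(w')^2R,$$

which is (5).

If $w'=D$, then (5) gives $D\le41VR/|S|^{1/2}$. Otherwise it gives $D\le41V(R^2w/|S|)^{1/3}$. Minimizing over funnels completes the proof. ∎

In particular,

$$\phi(x)\ge d(x)/C_0\qquad\text{for every aligned state }x. \tag{6}$$

*Remark 1.* Testing $\phi(x)\le\ell$ does not require listing subsets. It suffices to consider the sets $\{i:|p_i-y|\le R,\ \mu_i(y)\le\mu\}$. The test then depends on the signs of $O(k)$ polynomials of bounded degree in the five variables $(y,R,\mu)$. In a fixed number of variables, all realizable sign patterns can be listed in polynomially many arithmetic operations [16].

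## IV. COMPOSITION OF RANDOM EVADING MANEUVERS

### A. Motivating Example

Theorem 1 shows that a widely spaced fleet can be unsafe. Put

$$\kappa=\min\{k,\ 1+r/D_s\},\qquad n=\lfloor\kappa^{1/3}\rfloor,\qquad \epsilon=\frac1{5C_0},\qquad L=\epsilon D_s\sqrt n.$$

Suppose $n\ge2$, so that $n^3\le2r/D_s$. Place $n^3$ aircraft on an $n\times n\times n$ lattice of spacing $L$. Aim them all at the vertical line through a point $y$ that is inside the lattice but on none of its columns. Place any remaining aircraft far away.

This funnel has $R\le2nL$ and $w\le R^2/r$. Hence

$$\frac{R}{|S|^{1/2}}\le2\epsilon D_s,\qquad \frac{R^2w}{|S|}\le\frac{16\epsilon^4n^3D_s^4}{r}\le32\epsilon^4D_s^3.$$

Thus $\phi\le4\epsilon D_s$, and $\sigma<D_s$ by Theorem 1. If $n=1$, any state with spacing $L<D_s$ is unsafe. Since $n\ge\kappa^{1/3}/2$, in both cases there is a state $x^\dagger$ with

$$d(x^\dagger)\ge\frac{\kappa^{1/6}D_s}{8C_0},\qquad x^\dagger\notin\mathcal C^*. \tag{7}$$

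The difficulty here is the total demand on a region of space. We therefore compose maneuvers by adding their demands.

### B. Sufficient Conditions for Composing Random Maneuvers

Fix a length $\ell>0$. Put $r_*=\max\{r,\ell\}$, $v_0=(1+v_{\max})/2$ and $\delta=(v_{\max}-1)/4$. To keep some control authority in reserve, we use the smaller input set

$$W=[v_0-\delta,v_0+\delta]\times\left[-\tfrac1{2r_*},\tfrac1{2r_*}\right]\times\left[-\tfrac{\zeta_{\max}}2,\tfrac{\zeta_{\max}}2\right].$$

**Definition 3.** A *random plan* from $x$ to $x'$ on $[0,T]$ consists of independent random trajectories, one per aircraft, with inputs in $W$. Every realization starts at $x$ and ends at $x'$. Write $\hat p_i(t)$ for the positions. The plan has *load at most $\lambda$* if

$$\sum_i\Pr[\hat p_i(t)\in Q]\le\lambda$$

for every $t$ and every axis-parallel cube $Q$ of side $\ell$.

A typical realization of a random plan may contain many conflicts. The next theorem removes all of them.

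**Theorem 2.** *Given the system (1) and a positive integer $\lambda$, there is $c\in(0,1]$, depending only on $\lambda$ and the two speed ratios, with the following property. Suppose $d(x)\ge\ell$, $d(x')\ge\ell$, $T\ge\ell$, and some random plan from $x$ to $x'$ on $[0,T]$ has load at most $\lambda$. Then there is a maneuver from $x$ to $x'$ on $[0,T]$ with clearance at least $c\ell$.*

*Proof.* Let $N=\lceil4VT/\ell\rceil$ and $\tau=T/N$, so that

$$\ell/(8V)\le\tau\le\ell/(4V).$$

*Step $n$* means time $n\tau$. Write $n^\circ=\min\{n,N-n\}$. *Cells* are the half-open cubes of the grid $\ell\mathbb Z^3$.

Choose a constant power of two $a\ge2$ so large that

$$\bigl(\eta v,\ \eta\omega,\ \eta(\zeta+\zeta')+\zeta''\bigr)\in U \tag{8}$$

whenever $(v,\omega,\zeta)\in W$, $|\eta-1|\le1/a$ and $|\zeta'|,|\zeta''|\le8V/a$. The proof has three stages, each using Lemma 2 of the Appendix.

**Stage 1: selecting a realization.** At step $n$, partition each vertical column of cells into *stacks* of $g_n=\lceil\log_2(n^\circ+2)\rceil$ consecutive cells. The expected number of aircraft in a stack is at most $\lambda g_n$.

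Put $m=12\lambda g_n$. For each stack and each set of $m+1$ aircraft, the corresponding bad event is that they are all in that stack at step $n$. The variables are the $k$ trajectories.

Fix aircraft $i$. Its probabilities of lying in the various stacks at step $n$ sum to one. By independence, the bad events $B$ at this step that involve $i$ satisfy

$$\sum_B2^{|B|}\Pr[B]\le2^{m+1}\frac{(\lambda g_n)^m}{m!}\le2^{1-m}e^{4\lambda g_n}\le2^{1-6g_n}\le\frac{2}{(n^\circ+2)^6}.$$

The sum over $n$ is at most $4\sum_{l\ge2}l^{-6}<1/2$. Lemma 2(a) gives a realization with at most $12\lambda g_n$ aircraft in each stack at each step $n$. Fix this realization. At step $n$,

$$\text{any }u\text{ consecutive cells of a column contain at most }12\lambda(u+2g_n)\text{ aircraft}. \tag{9}$$

**Stage 2: spreading in altitude.** We add altitude offsets at several scales, called levels. For $j\ge1$ put $s_j=a2^{2^j}$. Then $s_j\ge a4^j$ and $s_{j+1}\ge4s_j$.

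The level-$j$ offset $\xi_{i,j}(n)$ is piecewise linear in $n$, with knots at the multiples of $a4^j$. A knot $n$ is *free* if $n^\circ\ge2s_j$. Values at free knots are independent and uniform on $\{0,\dots,2^j-1\}$. Values at the other knots are zero.

Let $J$ be the highest level with a free knot, or $0$ if there is none. Then $2^J\le\log_2N$. Set

$$\tilde p_i(t)=\hat p_i(t)+\ell\sum_{j=1}^J\xi_{i,j}(t/\tau)\,e_z.$$

The endpoints are unchanged. The climb rate changes by at most $(\ell/\tau)\sum_{j\ge1}2^{-j}/a\le8V/a$. Two further properties hold.

1. If $n^\circ\le s_j$, then $\xi_{i,j}(n)=0$.
2. If $n^\circ\ge3s_j$, then $\xi_{i,j}(n)$ lies in any given half-open unit interval with probability at most $2^{1-j}$.

For the second property, both adjacent knots are free, and one has interpolation weight at least $1/2$. Given the value at the other knot, at most two of its values are possible.

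For a cell $Q$, let $F_j(Q,n)$ be the expected number of $i$ with $\tilde p_i(n\tau)\in Q$, conditional on the levels above $j$. Thus $F_J$ is an unconditional expectation and $F_0$ is the actual count.

We first bound $F_J$. Given $n$, let $j$ be the largest index with $n^\circ\ge3s_j$, or $0$ if there is none. Then $n^\circ<3s_{j+1}$. Consequently the levels above $j+1$ vanish at $n$, and

$$g_n\le2+\log_2a+2^{j+1}.$$

An aircraft can reach $Q$ only from the $2^{j+2}$ cells at or just below $Q$. It does so with probability at most $2^{1-j}$, which is trivially true for $j=0$. By (9),

$$F_J(Q,n)\le2^{1-j}\cdot12\lambda(2^{j+2}+2g_n)\le48\lambda(6+\log_2a).$$

Choose $K_*\ge48\lambda(6+\log_2a)$, depending only on $a$ and $\lambda$, such that

$$2^7a\,16^jK\exp(-2^{j/2}K/12)\le1\qquad\text{for all }j\ge1,\ K\ge K_*. \tag{10}$$

Put $K_J=K_*$ and $K_{j-1}=(1+2^{-j/4})K_j$. We fix the levels from the top down, maintaining $F_j\le K_j$ at all cells and steps.

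Suppose the levels above $j\ge1$ are fixed and $F_j\le K_j$. The variables are now the free knots of level $j$. The bad events are $F_{j-1}(Q,n)>K_{j-1}$. If $n^\circ\le s_j$, then $F_{j-1}(Q,n)=F_j(Q,n)$, so only steps with $n^\circ>s_j$ matter. At such a step,

$$F_{j-1}(Q,n)=\sum_iX_i,\qquad X_i=\Pr[\tilde p_i(n\tau)\in Q\mid\text{levels}\ge j].$$

The $X_i$ are independent, and their means sum to at most $K_j$. Each is at most $2^{2-j}$. This is trivial for $j=1$, and for $j\ge2$ it follows from property 2 at level $j-1$. By (16), each bad event has probability at most

$$\exp(-2^{j/2}K_j/12).$$

It remains to count dependencies. Call $i$ *relevant* to $(Q,n)$ if $X_i$ is not identically zero. The levels $1,\dots,j$ allow an aircraft at most $2^{j+1}$ consecutive cells at a given step. Every relevant aircraft therefore lies, with certainty, in a fixed block of $2^{j+2}$ cells around $Q$.

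Summing $F_j$ over this block shows that at most $2^{j+2}K_j$ aircraft are relevant. Hence a bad event depends on at most $2^{j+3}K_j$ knots. Conversely, a knot affects at most $2a4^j$ steps and $2^{j+1}$ cells per step, so it enters at most $4a8^j$ bad events. The hypothesis of Lemma 2(b) now follows from (10), and level $j$ can be fixed with $F_{j-1}\le K_{j-1}$.

Since $\sum_{j\ge1}2^{-j/4}<6$, we end with at most $K=e^6K_*$ aircraft in each cell at each step.

**Stage 3: separating neighbors.** Let $\alpha_i(t)$ and $\beta_i(t)$ be piecewise linear, with knots at the steps. Their values are zero at steps $0$ and $N$, and are independent and uniform on $[0,1]$ at the other steps. Define

$$p_i(t)=\tilde p_i\!\left(t-\frac{\tau}{a}\alpha_i(t)\right)+\frac{\ell}{a}\beta_i(t)\,e_z,$$

and delay the heading in the same way. The time change maps $[0,T]$ onto itself, with slope within $1/a$ of one. By (8), this is a maneuver from $x$ to $x'$.

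Let $G=\lceil2^{21}a^2VK\rceil$. The *check times* are the multiples of $\tau/G$ in $[\tau,T-\tau]$. For each pair $i\ne i'$ and check time $t$, the bad event is

$$|p_i(t)-p_{i'}(t)|<\ell/(2G).$$

It depends on at most eight knots. To bound its probability, condition on aircraft $i'$. On $[t-\tau,t]$, the heading along $\tilde p_i$ changes by at most $\tau/(2r_*)\le1/8$. Hence the component of $\tilde p_i$ along a fixed horizontal direction increases at rate at least $1/2$.

The event therefore confines $\alpha_i(t)$ to an interval of length $2a\ell/(G\tau)\le16aV/G$. Given $\alpha_i(t)$, it confines $\beta_i(t)$ to an interval of length $a/G$. These two variables are independent, and each has density at most 2. The probability is thus at most $64a^2V/G^2$.

Let $n$ be a step nearest to $t$. Then

$$|p_i(t)-\tilde p_i(n\tau)|\le V\tau+\ell/a<\ell.$$

So the event is possible only if $|\tilde p_i(n\tau)-\tilde p_{i'}(n\tau)|<3\ell$. For given $i$ and $t$, this leaves at most $7^3K$ choices of $i'$. A knot affects at most $2G$ check times, so the probabilities of the events involving it sum to at most

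$$2G\cdot7^3K\cdot\frac{64a^2V}{G^2}\le\frac1{32}.$$

By Lemma 2(b), all bad events can be avoided.

Every time in $[\tau,T-\tau]$ is within $\tau/(2G)$ of a check time. Distances there are at least $\ell/(2G)-V\tau/G\ge\ell/(4G)$. In the first and last intervals of length $\tau$, they are at least $\ell-2V\tau\ge\ell/2$. Take $c=1/(4G)$. ∎

### C. A Shared Random Evading Maneuver

We now give a rule that has bounded load whenever (3) holds. It uses no information about the other aircraft.

Fix $T_1\ge2r_*$ and put $\psi(t)=\min\{t,\ r_*,\ T_1-t\}$. In a *random departure*, each aircraft independently draws $(v,\omega,\zeta)$ uniformly from $W$. On $[0,T_1]$ it flies with speed $v$, climb rate $\zeta$ and heading $\theta_i+\omega\psi(t)$. Thus it turns, flies straight, and turns back to its original heading. These are the two maneuvers of [1], with random parameters.

**Lemma 1.** *Suppose $\phi(x)\ge\ell$. For a random departure from $x$ and any axis-parallel cube $Q$ of side $\ell$,*

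$$\sum_i\Pr[\hat p_i(t)\in Q]\le C\quad(0\le t\le T_1),\qquad \Pr[\hat p_i(T_1)\in Q]\le C(\ell/T_1)^3.$$

*Proof.* Let $y$ be the center of $Q$. If $t<\ell$, only aircraft starting within $2V\ell$ of $y$ can be in $Q$. By (4), there are at most $C$ of them.

Let $t\ge\ell$, and put

$$b=\min\{t,t^2/r_*\}=\min\{t,t^2/r\}.$$

The two expressions agree because both equal $t$ when $r_*=\ell$. On $[0,t]$, the function $\psi$ is concave and nonnegative, with maximum $br_*/t$. Hence $\int_0^t\psi\ge br_*/2$.

Identify the horizontal plane with $\mathbb C$, with origin at the aircraft's initial position and real axis along its initial heading. Its horizontal position at time $t$ is $vZ(\omega)$, where

$$Z(\omega)=\int_0^t\exp\bigl(\sqrt{-1}\,\omega\psi(s)\bigr)\,ds.$$

Since $|\omega\psi|\le b/(2t)\le1/2$, we have $t/2\le\operatorname{Re}Z\le|Z|\le t$, $|\arg Z|\le1/2$ and $|\operatorname{Im}Z|\le b/2$. Moreover,

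$$\frac{d}{d\omega}\arg Z=\frac1{|Z|^2}\int_0^t\!\!\int_0^t\psi(s)\cos\bigl(\omega\psi(s)-\omega\psi(s')\bigr)\,ds\,ds'\ge\frac{br_*}{4t}.$$

Two reachable points of $Q$ have horizontal distance at most $\sqrt2\,\ell$ and moduli at least $t/2$. Their arguments therefore differ by at most $6\ell/t$. Reaching $Q$ thus confines $\omega$ to an interval of length $24\ell/(br_*)$, which has probability at most $\min\{1,24\ell/b\}$.

Given $\omega$, the speed is confined to an interval of length $3\ell/t$. The climb rate is confined to an interval of length $\ell/t$. Consequently,

$$\Pr[\hat p_i(t)\in Q]\le\frac{C\ell^3}{t^2\max\{\ell,b\}}. \tag{11}$$

At $t=T_1$ we have $b=T_1$, which proves the second assertion.

Let $S$ be the set of aircraft that can be in $Q$ at time $t$. Each $i\in S$ satisfies $|p_i-y|\le2Vt$ and $\mu_i(y)\le\ell+Vb$. If $|S|\ge2$, the funnel $(S,y)$ therefore has $R\le2Vt$ and $w\le6V^2\max\{\ell,b\}$. By (3),

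$$|S|\le24V^4\,t^2\max\{\ell,b\}/\ell^3. \tag{12}$$

This also holds if $|S|\le1$. Multiplying (11) by (12) proves the first assertion. ∎

Joining a departure to a time-reversed departure gives the steering theorem. In its operation count, real arithmetic, elementary functions, rounding and uniform random draws have unit cost.

**Theorem 3.** *Given the system (1), there are constants $c_1\le1$ and $C_1$ with the following property. Let $\ell>0$, suppose $\phi(x)\ge\ell$ and $\phi(\overline{x'})\ge\ell$, and put*

$$M=r+\ell+\max_i|p_i-p_i'|.$$

*For every $T\ge C_1M$, there is a maneuver from $x$ to $x'$ with duration $T$ and clearance at least $c_1\ell$. A randomized algorithm, whose output is always correct, finds one in an expected number of operations polynomial in $k$ and $T/\ell$.*

*Proof.* We construct a random plan with constant load. Put $T_1=2M$ and $T_2=T-2T_1$.

On $[0,T_1]$, use a random departure from $x$. Aircraft $i$ ends it at a random point $A_i$, with heading $\theta_i$. On $[T-T_1,T]$, use the time reversal of an independent random departure from $\overline{x'}$. Aircraft $i$ begins it at a random point $B_i$, with heading $\theta_i'$. Lemma 1 bounds the load on both intervals.

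For $C_1$ large we have $T_2\ge16\pi r_*$. We can then choose $\omega_i^0\in[1/(8r_*),1/(4r_*)]$ with

$$\omega_i^0T_2\equiv\theta_i'-\theta_i\pmod{2\pi}.$$

Let $\Gamma_i(t)$ be level circular flight from the origin, with initial heading $\theta_i$, speed $v_0$ and turn rate $\omega_i^0$. Then $|\Gamma_i|\le16VM$. Put

$$E_i=B_i-A_i-\Gamma_i(T_2),\qquad \chi(t)=3(t/T_2)^2-2(t/T_2)^3,$$

so that $|E_i|\le21VM$. Define the middle part of the plan by

$$\hat p_i(T_1+t)=A_i+\Gamma_i(t)+\chi(t)E_i,\qquad0\le t\le T_2. \tag{13}$$

It runs from $A_i$ to $B_i$. The headings match at both ends, because $\dot\chi$ vanishes there.

We have $|\dot\chi|\le2/T_2$ and $|\ddot\chi|\le6/T_2^2$. For a sufficiently large constant $C_1$,

$$|\dot\chi E_i|\le\min\{\delta,\ v_0/4,\ \zeta_{\max}/2\},\qquad|\ddot\chi E_i|\le v_0/(8M)\le v_0/(8r_*).$$

The speed and climb rate of (13) are then allowed by $W$. Its turn rate is at most its horizontal acceleration divided by its horizontal speed, which is at most

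$$\frac{v_0/(4r_*)+v_0/(8r_*)}{3v_0/4}=\frac1{2r_*}.$$

So (13) has inputs in $W$.

The position (13) equals $(1-\chi)A_i+\chi B_i$ plus a deterministic vector. Condition on whichever of $A_i,B_i$ has the smaller weight. To reach a given cube of side $\ell$, the other must lie in a cube of side at most $2\ell$. By Lemma 1, this has probability at most $C(\ell/M)^3$.

Each aircraft stays within $39VM$ of its initial position. By (4), at most $C(M/\ell)^3$ aircraft can reach the given cube. The load is therefore bounded by a constant, and Theorem 2 applies.

For the operation count, Lemma 2 bounds the expected number of resamplings by $O(kN)$ in each of its $J+2$ applications. In Stage 1, a bad event is found by counting the aircraft in occupied stacks. In Stage 2, at most $k2^{J+1}$ cells matter per step, and each $X_i$ is computed by listing at most $2^{J^2}\le2N$ combinations of knot values. In Stage 3, there are at most $k^2NG$ distances to check. Since $N\le CT/\ell$, the total is polynomial. ∎

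*Remark 2.* The hypotheses on $\phi$ are necessary up to a constant. By Theorem 1 and time reversal, any maneuver from $x$ to $x'$ lasting at least $3r$ has clearance at most $C_0\min\{\phi(x),\phi(\overline{x'})\}$. Also, every maneuver from $x$ to $x'$ lasts at least $\max_i|p_i-p_i'|/V$. The duration $C_1M$ is thus optimal up to a constant whenever some aircraft must move a distance of at least $r+\ell$.

### D. The Maximal Safe Set

**Theorem 4.** *Given the system (1) and Assumption 1, put $c_0=2c_1/C_0$. For every $k\ge2$, every turn radius $r$ and every state $x$,*

$$c_0\,\phi(x)\le\sigma(x)\le\sigma_{3r}(x)\le C_0\,\phi(x).$$

*For every $D_s>0$,*

$$\{\phi\ge D_s/c_0\}\ \subset\ \mathcal C^*\ \subset\ \{\phi\ge D_s/C_0\}.$$

*Proof.* Theorem 1 gives the upper bound and the second inclusion. For the rest, we may assume $\phi(x)>0$.

Put $\ell=2\phi(x)/C_0\le\phi(x)$. Let $x'$ have the positions of $x$ and all headings zero. By (4) and (6), $\phi(\overline{x'})\ge\ell$. Theorem 3 steers $x$ to $x'$ with clearance at least $c_1\ell=c_0\phi(x)$. Afterward, all aircraft circle with the same input and keep spacing $d(x)$ forever. The combined maneuver has clearance at least $c_0\phi(x)$. ∎

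*Remark 3.* In physical units, the horizon $3r$ is $3/\omega_{\max}$. Separation that can be kept for the time needed to turn three radians can therefore be kept forever, up to a constant factor, however large the fleet is.

We can now measure what the usual constructions lose. Recall that $\kappa=\min\{k,1+r/D_s\}$.

**Corollary 1.** *Given the system (1), the following hold, with a constant $c_2$.*

*(a) Every state with $d(x)\ge4\kappa^{1/6}D_s/c_0$ lies in $\mathcal C^*$.*

*(b) Suppose $\bigcap_j\mathcal C^j\subset\mathcal C^*$, where membership in each $\mathcal C^j$ depends on the states of a fixed group of at most $m$ aircraft. Then $\bigcap_j\mathcal C^j$ omits a state with $\sigma\ge c_2(\kappa/m)^{1/6}D_s$.*

*(c) Every set $\mathcal C$ as in Proposition 1 omits a state with $\sigma\ge c_0r/16$.*

*Proof.* We first show that

$$d(x)\ge4\ell\min\{k,\ 1+r/\ell\}^{1/6}\quad\Longrightarrow\quad\phi(x)\ge\ell. \tag{14}$$

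Every funnel has $R\ge d/2$, so comparing volumes gives $|S|\le(4R/d)^3$. If $d\ge4\ell k^{1/6}$, then

$$|S|\le k^{1/3}(4R/d)^2\le R^2/\ell^2.$$

If $d\ge4\ell(1+r/\ell)^{1/6}$, then $|S|\le R^3(1+r/\ell)^{-1/2}/\ell^3$, while

$$\max\{\ell,w\}\ge\min\bigl\{R,\max\{\ell,R^2/r\}\bigr\}\ge R\min\{1,\sqrt{\ell/r}\}\ge R(1+r/\ell)^{-1/2}.$$

In both cases (3) holds, which proves (14).

Part (a) follows from (14) and Theorem 4 with $\ell=D_s/c_0\ge D_s$. Part (c) follows in the same way with $\ell=r/16$, since $17^{1/6}<2$.

For (b), the state $x^\dagger$ in (7) violates some $\mathcal C^j$. Keep the aircraft on which this constraint depends. Move all the others very far from them and from each other. The new state still violates $\mathcal C^j$.

Funnels containing a moved aircraft have arbitrarily large range. For the other funnels, the first case of (14) applies with $m$ in place of $k$. Hence the new state has $\phi\ge d(x^\dagger)/(4m^{1/6})$. Theorem 4 and (7) give (b) with $c_2=c_0/(32C_0)$. ∎

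*Remark 4.* By (a) and (7), the spacing that guarantees safety for all headings has exact order $\kappa^{1/6}D_s$. The test in (a) is itself pairwise, and it accepts every state with $\sigma\ge4\kappa^{1/6}D_s/c_0$. So the loss in (b) has the best possible order for $m=2$. Part (b) covers every choice of pairwise barrier functions, including those obtained from reachability analysis.

## V. CONTROL CALCULATION WITHOUT COMMUNICATION

We do not claim that the superlevel sets of $\phi$ are invariant. Indeed, by Corollary 1(c), no locally Lipschitz state feedback achieves a constant factor as $r/D_s$ grows. We therefore use $\phi$ as the trigger of a switching controller.

As in [1], each aircraft senses the exact state of the fleet. The aircraft also agree on a sequence of random numbers before the flight. Computation time is neglected.

Put $\ell=D_s/c_1$. Let $\Pi(x)$ be the state obtained from $x$ by dilating the positions about their centroid by the factor $C_0$ and setting all headings to zero. The filter has two modes.

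1. While $\phi(x)>\ell$, each aircraft applies its own nominal input in $U$. The others need not know this input.
2. When $\phi(x)=\ell$, each aircraft runs the algorithm of Theorem 3 from $x$ to $\Pi(x)$, with $T=C_1M$ and the shared random numbers. It flies its part of the resulting maneuver and then returns to mode 1.

**Theorem 5.** *Given the system (1) and the assumptions of this section, suppose $\phi(x(0))\ge D_s/c_1$. Then, with probability one, the filter is defined for all $t\ge0$, respects the input limits and maintains $d(x(t))\ge D_s$. An override begins only at a state with $\sigma(x)\le(C_0/c_1)D_s$. In particular, a nominal flight on $[0,\infty)$ with clearance greater than $(C_0/c_1)D_s$ is never modified.*

*Proof.* In mode 1, (4) gives $d\ge2\ell\ge D_s$. Since $\phi$ is continuous, this mode can end only at a state with $\phi(x)=\ell$.

At such a state, $\Pi(x)$ and its reversal are aligned and have spacing at least $2C_0\ell$. By (6), $\phi\ge2\ell$ at both. Theorem 3 therefore applies, and its algorithm terminates with probability one. All aircraft compute the same maneuver, because they use the same state and random numbers. That maneuver has clearance at least $c_1\ell=D_s$ and ends at a state where mode 1 resumes.

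Each override lasts at least $C_1\ell$, so switching times do not accumulate. When an override begins, Theorem 1 gives $\sigma(x)\le C_0\ell$. Along a nominal flight with clearance greater than $C_0\ell$, we have $\sigma>C_0\ell$ at all times, so no override begins. ∎

*Remark 5.* Theorem 5 bounds when the filter intervenes, not the size of the intervention, which involves the whole fleet. The state $\Pi(x)$ may be replaced by any agreed goal $x'$ with $\phi(x')>\ell$ and $\phi(\overline{x'})\ge\ell$. An override then delivers the fleet to that goal.

## VI. CONCLUSION

For cooperating kinematic aircraft with speed and climb control in open airspace, the funnel function (2) determines the best achievable separation up to a constant factor, for any fleet size and turn radius. One shared random maneuver, followed by corrections in timing and altitude, attains this bound and connects any two states that pass the corresponding tests. Pairwise constraints lose a factor of order $\min\{k,1+r/D_s\}^{1/6}$, and sets kept invariant by Lipschitz feedback lose a factor of order at least $r/D_s$.

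The constant $c_0$ produced by the proof is below $10^{-10}$, so flight use would require a much sharper analysis. Obstacles, altitude limits, disturbances and aircraft with fixed speed are not covered.

## Appendix

### Two Probabilistic Tools

Consider finitely many independent random variables and finitely many *bad events*. Each event $B$ is determined by a nonempty set of $|B|$ variables. Write $B\ni\xi$ if $\xi$ is one of them, and $B'\sim B$ if two distinct events share a variable. Events of probability zero are discarded.

Moser and Tardos [15] prove the following form of the Lovász local lemma. Suppose numbers $y_B\in(0,1)$ satisfy

$$\Pr[B]\le y_B\prod_{B'\sim B}(1-y_{B'}). \tag{15}$$

Sample all variables, and repeatedly resample the variables of any bad event that occurs. This procedure reaches an outcome with no bad event after at most $\sum_By_B/(1-y_B)$ resamplings in expectation.

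**Lemma 2.** *All bad events can be avoided, with an expected number of resamplings at most the number of variables, under either of the following conditions.*

*(a) For every variable $\xi$, $\sum_{B\ni\xi}2^{|B|}\Pr[B]\le1/2$.*

*(b) For some $q\ge1$, every $|B|\le q$, and $\sum_{B\ni\xi}\Pr[B]\le1/(4q)$ for every variable $\xi$.*

*Proof.* Put $\eta=1/2$ in case (a) and $\eta=1/(2q)$ in case (b). Let $y_B=(1-\eta)^{-|B|}\Pr[B]$. In case (b), $(1-\eta)^q\ge1/2$. So in both cases $\sum_{B\ni\xi}y_B\le\eta$ for every $\xi$.

Grouping the neighbors of $B$ by a shared variable shows that the product in (15) is at least $(1-\eta)^{|B|}$. Hence (15) holds. Finally, $\sum_By_B/(1-y_B)\le2\sum_By_B$, which is at most $2\eta$ times the number of variables. ∎

We also use the Chernoff bound [17]. If $X_i\in[0,X_{\max}]$ are independent, $\sum_i\mathbb EX_i\le K$ and $0<\epsilon\le1$, then

$$\Pr\Bigl[\sum_iX_i>(1+\epsilon)K\Bigr]\le\exp\Bigl(-\frac{\epsilon^2K}{3X_{\max}}\Bigr). \tag{16}$$

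## References

[1] Squires, E., Pierpaoli, P., Konda, R., Coogan, S., and Egerstedt, M., "Composition of Safety Constraints for Fixed-Wing Collision Avoidance Amidst Limited Communications," arXiv:1906.03771, 2019.

[2] Tomlin, C., Pappas, G. J., and Sastry, S., "Conflict Resolution for Air Traffic Management: A Study in Multiagent Hybrid Systems," *IEEE Transactions on Automatic Control*, Vol. 43, No. 4, 1998.

[3] Chen, M., Shih, J. C., and Tomlin, C. J., "Multi-Vehicle Collision Avoidance via Hamilton-Jacobi Reachability and Mixed Integer Programming," *IEEE Conference on Decision and Control*, 2016.

[4] Shih, J. C., and El Ghaoui, L., "Reachability-Based Safe Planning for Multi-Vehicle Systems with Multiple Targets," arXiv:2108.02420, 2021.

[5] Pallottino, L., Scordio, V. G., Bicchi, A., and Frazzoli, E., "Decentralized Cooperative Policy for Conflict Resolution in Multivehicle Systems," *IEEE Transactions on Robotics*, Vol. 23, No. 6, 2007.

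[6] Demaine, E. D., Fekete, S. P., Keldenich, P., Meijer, H., and Scheffer, C., "Coordinated Motion Planning: Reconfiguring a Swarm of Labeled Robots with Bounded Stretch," *SIAM Journal on Computing*, Vol. 48, No. 6, 2019.

[7] Ames, A. D., Xu, X., Grizzle, J. W., and Tabuada, P., "Control Barrier Function Based Quadratic Programs for Safety Critical Systems," *IEEE Transactions on Automatic Control*, Vol. 62, No. 8, 2017.

[8] Gurriet, T., Mote, M., Ames, A. D., and Feron, E., "An Online Approach to Active Set Invariance," *IEEE Conference on Decision and Control*, 2018.

[9] Squires, E., Konda, R., Pierpaoli, P., Coogan, S., and Egerstedt, M., "Safety with Limited Range Sensing Constraints for Fixed Wing Aircraft," arXiv:2010.10883, 2020.

[10] Choi, J. J., Aloor, J. J., Li, J., Mendoza, M. G., Balakrishnan, H., and Tomlin, C. J., "Resolving Conflicting Constraints in Multi-Agent Reinforcement Learning with Layered Safety," arXiv:2505.02293, 2025.

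[11] Leighton, F. T., Maggs, B. M., and Rao, S. B., "Packet Routing and Job-Shop Scheduling in O(Congestion + Dilation) Steps," *Combinatorica*, Vol. 14, No. 2, 1994.

[12] Rothvoß, T., "A Simpler Proof for O(Congestion + Dilation) Packet Routing," arXiv:1206.3718, 2012.

[13] Srinivasan, A., and Teo, C.-P., "A Constant-Factor Approximation Algorithm for Packet Routing and Balancing Local vs. Global Criteria," *SIAM Journal on Computing*, Vol. 30, No. 6, 2001.

[14] Valiant, L. G., and Brebner, G. J., "Universal Schemes for Parallel Communication," *ACM Symposium on Theory of Computing*, 1981.

[15] Moser, R. A., and Tardos, G., "A Constructive Proof of the General Lovász Local Lemma," *Journal of the ACM*, Vol. 57, No. 2, 2010.

[16] Basu, S., Pollack, R., and Roy, M.-F., *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.

[17] Dubhashi, D. P., and Panconesi, A., *Concentration of Measure for the Analysis of Randomized Algorithms*, Cambridge University Press, 2009.
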